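# RigidCount: The Sharp Sample Exponent for Learning a Graph from Unaligned Noisy Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph learning, recovering a network from randomly perturbed copies is a basic statistical task. When the copies share node identities, $O(\log n)$ of them suffice. Without node identities, McGregor and Sengupta proved that the worst-case sample complexity lies between $\exp(\Omega(n))$ and $\exp(O(n^2))$, conjectured that the upper bound is tight, and left the gap open. Closing it raises two challenges: (1) constructing graphs that stay indistinguishable beyond $\exp(O(n))$ samples, and (2) removing the noise without paying a noise-dependent power of $n!$. We introduce *RigidCount*, an estimator that selects a rigid separating pattern and counts it through a filter. Together with a matching construction, it shows that the sample complexity is $n^{(1+o(1))n}$ for every fixed nontrivial rate of edge deletion or edge flipping. The conjecture is therefore false, and the true exponent does not depend on the noise.

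## 1 Introduction

In graph learning, a network is often seen only through random perturbations. Measurements lose edges, and many graph neural networks sample edges on purpose (Rong et al., 2020; Miao et al., 2022). A permutation-invariant model sees each such sample only up to isomorphism. The number of unlabeled samples needed to identify a graph therefore limits every model of this kind.

McGregor & Sengupta (2022; 2024) formalized the task as *graph trace reconstruction*. They showed that random graphs need few samples. For arbitrary graphs with each edge deleted with probability $1/2$, they proved an $\exp(\Omega(n))$ lower bound and conjectured $\exp(\Omega(n^2))$.

Determining the answer poses two challenges. First, their hard instances are sparse, so an intact copy appears within $\exp(O(n))$ samples. Second, general tools for noisy mixtures (De et al., 2016) treat the $n!$ labelings as unrelated points. These tools already imply an $\exp(O(n\log n))$ upper bound, but their exponent grows with the noise. This raises the following question:

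> *Exactly how costly is the loss of node alignment?*

Our contributions are as follows:

- We construct pairs of graphs that need $n^{(1-o(1))n}$ samples to distinguish.
- We prove that any two non-isomorphic graphs are separated by a *rigid* pattern, which has only $n^{o(n)}$ approximate placements up to its own symmetries.
- We show that the counts of a rigid pattern can be compared with $n^{(1+o(1))n}$ samples. This determines the worst-case sample complexity, including the leading constant in its exponent.

## 2 Preliminaries

### 2.1 Graph Trace Reconstruction

A *trace* of an $n$-vertex graph $G$ keeps each vertex independently with probability $p_v\in(0,1]$, applies one of the following channels, and erases the labels.

- **Deletion:** each edge is kept independently with probability $p_e\in(0,1)$.
- **Flip:** each pair changes state independently with probability $f_e\in(0,1/2)$.

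The parameters are fixed and known. Let $T(n)$ be the least number of independent traces from which some estimator outputs a graph isomorphic to $G$ with probability at least $2/3$, for every $G$. Throughout, $L=\log_2 n$ and $n$ is sufficiently large. Appendix A summarizes the notation.

### 2.2 Patterns

We write a graph on $[n]$ as a sign vector $x$ indexed by pairs, with $+1$ for an edge. Its relabeling by a permutation $\pi$ is $\pi x$.

A *pattern* $P$ prescribes signs on some of the pairs. Let $\mathrm{mis}_P(x)$ be the set of prescribed pairs on which $x$ disagrees with $P$, and put
$$\mathrm{emb}(P,x)=|\{\pi:\mathrm{mis}_P(\pi x)=\emptyset\}|.$$
This is a multiple of $\mathrm{aut}(P)$, the number of permutations preserving $P$. We say that $P$ *separates* $G$ and $H$ if $\mathrm{emb}(P,G)\ne\mathrm{emb}(P,H)$.

## 3 Hard Instances for Unaligned Reconstruction

### 3.1 Hiding a Sparse Graph in the Noise

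We use complements of sparse graphs, so that genuine non-edges are hidden among $\Theta(n^2)$ spurious ones. A connected feature on $v$ vertices then costs about $n^v$ traces to detect. It remains to find two sparse graphs that differ only in connected features covering almost all vertices.

### 3.2 Construction

Fix $b\ge4$. The *center* has terminals $1,\dots,b$. For each even permutation $\sigma$ of $[b]$, it also has a path $w_0^\sigma\cdots w_b^\sigma$, with $w_i^\sigma$ joined to terminal $\sigma(i)$ for $i\ge1$.

Let $\ell=\lfloor(1-1/b)n/b\rfloor$. Form $Z$ by attaching a path of $\ell+i$ new vertices to terminal $i$, and pad with isolated vertices to reach $n$. Form $Z'$ by exchanging the paths at terminals 1 and 2.

**Theorem 3.1.** *The complements of $Z$ and $Z'$ are non-isomorphic. Under either channel, distinguishing them with probability $2/3$ requires $n^{(1-1/b)^2n}e^{-O(n)}$ traces.*

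The proof is given in Appendix B.1.

## 4 RigidCount

RigidCount has three components: a pattern selector, a filtered counter, and a decision rule.

### 4.1 Pattern Selection via Rigidity

The whole graph $G$ separates $G$ from $H$, but it may have too many approximate placements to be counted cheaply. We therefore look for a pattern with the following property.

A pattern $P$ is *$M$-rigid* if it has a set $F$ of at most $2n$ prescribed pairs such that, for every graph $x$,
$$\big|\{\pi:\ |\mathrm{mis}_P(\pi x)|\le nL^2,\ \ \mathrm{mis}_P(\pi x)\cap F=\emptyset\}\big|\le M\,\mathrm{aut}(P).\tag{1}$$

**Theorem 4.1.** *For every $\varepsilon>0$ and all large $n$, any two non-isomorphic $n$-vertex graphs are separated by an $n^{\varepsilon n}$-rigid pattern.*

The proof is given in Appendix B.2. We first remove $o(n)$ anchor vertices, after which the only substantial freedom is to exchange small identical blocks. A minimal nonvanishing moment then selects the adjacencies between blocks and anchors that the pattern prescribes.

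### 4.2 Counting by Filtering

Write $\mathbb E_x$ for expectation when $y$ is obtained from $x$ by independent flips, with $\mathbb E_x y_e=\mu x_e$.

**Theorem 4.2.** *For every $\mu\in(0,1)$ and $\gamma>0$ there is $\varepsilon>0$ with the following property for large $n$. If an $n^{\varepsilon n}$-rigid pattern separates $G$ and $H$, then some permutation-invariant statistic $\Psi$ satisfies*
$$|\mathbb E_G\Psi-\mathbb E_H\Psi|\ge1,\qquad \mathbb E_G\Psi^2,\ \mathbb E_H\Psi^2\le n^{(1+\gamma)n}.$$

The proof is given in Appendix B.3. A filter rejects placements with many mismatches, and a polynomial suppresses the remaining inexact ones. Rigidity makes the contributions of different placements nearly orthogonal, so the variance is about $n!$ rather than $(n!)^2$.

### 4.3 Decision Rule

We use only the traces that contain all $n$ vertices, which costs a factor $O(p_v^{-n})$. Under deletion, we turn each absent pair into an edge with probability $(1-p_e)/(2-p_e)$. The result is the flip channel with $\mu=p_e/(2-p_e)$.

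For each pair of isomorphism classes, we estimate the mean of $\Psi$ by median of means and choose the class whose mean is closer. With $O(n^2\,n^{(1+\gamma)n})$ samples, the true class loses a given comparison with probability at most $2^{-n^2}$. We output the class that wins all its comparisons.

## 5 Main Results

**Theorem 5.1.** *For fixed $p_v\in(0,1]$ and either channel, $T(n)=n^{(1+o(1))n}$.*

*Proof.* Theorem 3.1 holds for every $b$, which gives the lower bound. Theorems 4.1 and 4.2 justify the decision rule for every $\gamma>0$. A union bound over at most $2^{\binom n2}$ competitors gives the upper bound. ∎

| Result | Lower bound | Upper bound |
|---|---|---|
| McGregor & Sengupta (2024) | $\exp(\Omega(n))$ | $\exp(O(n^2))$ |
| De et al. (2016), applied to the $n!$ labelings | none | $n^{C(\mu)n}$ |
| **Theorem 5.1** | $n^{(1-o(1))n}$ | $n^{(1+o(1))n}$ |

With aligned nodes, voting on each pair needs $O(\log n)$ traces. The worst-case price of losing alignment is thus $(n!)^{1+o(1)}$. The lower bound applies in particular to any invariant graph model that sees its input only through uniform edge dropout, however it aggregates its runs.

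## 6 Related Works

McGregor & Sengupta (2022; 2024) introduced the model, and Gandikota et al. (2026) study the recovery of degree sequences from subgraph traces. The problem is an instance of orbit recovery, where the usual limit fixes the group and increases the noise (Bandeira et al., 2023). Here the noise is fixed and the group grows.

Noisy population recovery (Lovett & Zhang, 2015; De et al., 2016) is the closest source of upper bounds. We take from it the combination of a filter for distant points with exact noise inversion on a few coordinates. Its guarantees are polynomial in the support size, with a noise-dependent degree. Our rigidity and variance arguments reduce that degree to $1+o(1)$ for graph orbits.

Several ingredients have combinatorial predecessors. Nýdl (1992) constructed non-isomorphic graphs that agree on all subgraphs with up to $(1-\varepsilon)n$ vertices, and our hard pair is in that spirit. Controlling relabelings through a sparse spanning subgraph appears in edge reconstruction (Pyber, 1990). We also use random distinguishing sets (Babai, 1981), ball growing (Awerbuch, 1985), and the standard-monomial argument from the theory of shattering (Anstee et al., 2002).

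## 7 Conclusion

We determined the worst-case sample complexity of learning a graph from unaligned noisy copies to be $n^{(1+o(1))n}$. This closes the gap left by McGregor and Sengupta. Our guarantees concern samples, and we have not optimized running time. The lower-order term, and noise rates that vary with $n$, remain open.

# Appendix

## A Notation

| Notation | Description |
|---|---|
| $L$ | $\log_2 n$ |
| $(a)_j$ | The falling factorial $a(a-1)\cdots(a-j+1)$ |
| $P,\ F,\ M$ | A pattern, its exactly enforced pairs, and its rigidity |
| $A,\ B$ | The anchors, and the graph $G-A$ |
| $s,\ K$ | The maximum block size, and $K=L^8$ |
| $W$ | The group that rearranges active blocks |

Implicit constants may depend on $b$, $s$ and the channel.

## B Theoretical Discussion and Proofs

### B.1 Proof for Theorem 3.1

**Theorem (Restatement of Theorem 3.1).** *The complements $G,H$ of $Z,Z'$ are non-isomorphic, and distinguishing them requires $n^{(1-1/b)^2n}e^{-O(n)}$ traces.*

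*Proof.* **Non-isomorphism.** The terminals are the only vertices of degree above 3. The lengths of the long paths force any isomorphism $Z\to Z'$ to act on them as the transposition $(1\,2)$. It would then map the path indexed by $\sigma$ to one indexed by the odd permutation $(1\,2)\sigma$, and there is no such path. On the other hand, every even permutation of the terminals extends to an automorphism of the center.

**Subgraph counts.** Let $J$ be connected with at most $(b-1)\ell$ vertices. We claim that $\hom(J,Z)=\hom(J,Z')$. Homomorphisms that avoid the center are equally numerous in both graphs. Any other homomorphism covers an initial segment of each long path, of length $d_i$ at terminal $i$.

Let $N(d)$ count those with length vector $d$ when the paths are infinite. This function is invariant under even permutations of $d$. Hence
$$\hom(J,Z)-\hom(J,Z')=\frac2{b!}\sum_dN(d)\det\big[\mathbf 1(d_i\le\ell+j)\big]_{i,j}.$$
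Whenever $N(d)>0$, at least two of the $d_i$ are at most $\ell$. Two rows of the determinant then coincide, proving the claim.

Now let $J$ have $v$ vertices, $c$ components and no isolated vertices. Its subgraph count $\mathrm{sub}(J,\cdot)$ is a linear combination of homomorphism counts of its quotients. Each component of a quotient has at most $v-c+1$ vertices. Thus
$$\mathrm{sub}(J,Z)\ne\mathrm{sub}(J,Z')\quad\Longrightarrow\quad v-c\ge(b-1)\ell.$$
Such a $J$ has bounded degree, so it has at most $n^ce^{O(n)}$ automorphisms. Since $(n)_v\ge(n/e)^v$, its number $N_J$ of copies in $K_n$ is at least $n^{(b-1)\ell}e^{-O(n)}$.

**Distance in $L^2$.** We may assume $p_v=1$, since the observer can delete vertices. Give each trace a uniformly random labeling. Let $\mathbb Q$ be the trace law of $K_n$, a nondegenerate product measure with orthonormal characters $\chi_S$. For a constant $\kappa$, the trace law of $G$ has density
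$$f_G=\mathbb E_\pi\prod_{e\in\pi Z}(1+\kappa\chi_e),$$
and similarly for $H$. Both $Z$ and $Z'$ have at most $n$ edges, so $f_G,f_H\le e^{O(n)}$. Parseval's identity gives
$$\|f_G-f_H\|_2^2=\sum_J\kappa^{2|E(J)|}\frac{(\mathrm{sub}(J,Z)-\mathrm{sub}(J,Z'))^2}{N_J}\le e^{O(n)}n^{-(b-1)\ell}.\tag{2}$$

**A lower bound on the density.** Let $q$ be the $\mathbb Q$-probability that a pair is absent, and let $c_b$ be the size of the center. Put $\delta=\min\{1/(4b),\,(q/2)^{c_b}/2\}$. Call a vertex *$U$-good* if it has at least $q|U|/2$ non-neighbors in $U$, other than itself.

With $\mathbb Q$-probability $1-e^{-\Omega(n^2)}$, for every $U$ with $|U|\ge\delta n$, all but $q\delta n/8$ vertices are $U$-good. Indeed, suppose a set $U'$ of $\lceil q\delta n/8\rceil$ vertices fails. Then the number of absent pairs between $U'$ and $U\setminus U'$ is at most $2/3$ of its mean. Chernoff's inequality and a union bound over $4^n$ choices give the estimate.

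On this event, we embed $Z$ into the absent pairs as follows.

1. Reserve a set $U_0$ of $\lceil\delta n\rceil$ vertices.
2. Let $U$ consist of the $U_0$-good vertices outside $U_0$. Repeatedly choose a $U$-good vertex of $U$ and replace $U$ by its non-neighbors in $U$. After $c_b$ steps this gives an independent set, on which we place the center.
3. From now on let $U$ be the set of unused vertices outside $U_0$, so $|U|\ge\delta n$. Start each long path at an unused $U$-good non-neighbor of its terminal in $U_0$. Continue through $U$-good non-neighbors in $U$. Every step has at least $q\delta n/4$ choices.
4. Place the isolated vertices arbitrarily.

Thus an $e^{-O(n)}$ fraction of all permutations embed $Z$ into the absent pairs. Each has likelihood ratio at least 1, so $f_G\ge e^{-O(n)}$ on this event.

**Conclusion.** By (2),
$$\int\big(\sqrt{f_G}-\sqrt{f_H}\big)^2d\mathbb Q\le e^{O(n)}n^{-(b-1)\ell}+e^{-\Omega(n^2)}.$$
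Squared Hellinger distance is subadditive over independent samples and bounds squared total variation. Since $(b-1)\ell\ge(1-1/b)^2n-b$, the theorem follows. ∎

### B.2 Proof for Theorem 4.1

**Theorem (Restatement of Theorem 4.1).** *For every $\varepsilon>0$ and large $n$, any non-isomorphic $G,H$ are separated by an $n^{\varepsilon n}$-rigid pattern.*

Fix an integer $s>2/\varepsilon$ and put $K=L^8$. We construct a separating pattern with $M=n^{2n/s}L^{O(n)}$.

#### Step 1: Blocks

Let $B$ be a graph. A *swap* of disjoint vertex sets is an involutive automorphism that exchanges them and fixes all other vertices. A set $g$ with $1\le|g|\le s$ is a *block* if:

- it has swaps $\theta_1,\dots,\theta_{2s+1}$ with pairwise disjoint sets, and
- it is connected by its *links*, the pairs $u,v\in g$ with $B(u,v)\ne B(\theta_iu,v)$.

The links do not depend on $i$, because $\theta_i\theta_j\theta_i$ fixes $g$ pointwise and maps $\theta_iu$ to $\theta_ju$ for $i\ne j$. Automorphisms map blocks to blocks. An automorphism supported in one block is called *local*.

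**Lemma B.1.** *Distinct blocks are disjoint. Being equal or having a swap is an equivalence relation on blocks. In a class with at least three blocks, any two swaps of the same pair differ by local automorphisms.*

*Proof.* Suppose that blocks $g,h$ meet and $g\not\subseteq h$. Then some link of $g$ joins $v\in h$ to $u\notin h$. Choose a swap $\alpha$ of $h$ with a set $h'$ disjoint from $g$. Then choose a defining swap $\theta$ of $g$ with a set disjoint from $h\cup h'$.

Since $\alpha$ fixes $u$ and $\theta u$, we have $B(u,\alpha v)\ne B(\theta u,\alpha v)$. But $\theta$ fixes $\alpha v$, a contradiction. By symmetry, blocks that meet are equal. Transitivity follows by conjugating swaps.

Let $\theta,\theta'$ both swap $g$ and $h$. Let $\alpha$ equal $\theta\theta'$ on $g$ and the identity elsewhere. It preserves all adjacencies except possibly those between $v\in g$ and $u\in h$. If $\eta$ swaps $h$ with a third block, then
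$$B(\alpha v,u)=B(\alpha v,\eta u)=B(v,\eta u)=B(v,u).$$
So $\alpha$ is a local automorphism, and the same argument applies to $h$. ∎

Call a block *active* if its class has at least $K$ members. In each active class, choose a base block and identify every other block with it by a fixed swap. Let $W$ be generated by the swaps and local automorphisms of active blocks. By Lemma B.1, an element of $W$ consists of one local automorphism per active block, followed by an arbitrary permutation of each class under these identifications.

#### Step 2: Choosing the anchors

**Lemma B.2.** *There is $A\subseteq[n]$ with $|A|\le n/L^3$, and a set $F_0$ of at most $n$ pairs outside $A$, with the following property. Put $B=G-A$. For every graph $x$, consider the permutations $\pi$ for which $\pi x-A$ differs from $B$ on at most $nL^2$ pairs, none of them in $F_0$. They lie in at most $n^{2n/s}L^{O(n)}$ cosets $W\pi$.*

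*Proof.* **Construction.** Regard graphs as sign matrices with diagonal $-1$. Put $B_0=G$ and $D_i=L^{3(i+1)}$. Consider partitions of $V(B_i)$ in which any two rows in the same part differ in at most $D_i$ entries. Let $\mathcal C_i$ maximize $\prod_C|C|!$ among them, and call the maximum $Y_i$.

Let $t_i$ be the majority value of $B_i$ on each rectangle $C\times C'$, with ties set to $-1$. Let $u',v'$ be independent and uniform in the parts of $u,v$. The number of entries where $B_i\ne t_i$ is at most
$$\sum_{u,v}\Pr[B_i(u,v)\ne B_i(u',v')]\le2nD_i,$$
as one sees by changing one index at a time. So the graph $z_i$ of pairs where $B_i\ne t_i$ has at most $nD_i$ edges. Delete the at most $2n/L^4$ vertices of $z_i$-degree above $L^4D_i$ to obtain $B_{i+1}$.

Since $1\le Y_i\le n!$, some $i<s$ has $Y_{i+1}\le n^{n/s}Y_i$. Take $B=B_{i+1}$, so that $|A|\le2sn/L^4\le n/L^3$. Let $\mathcal C,t,z$ be the restrictions of $\mathcal C_i,t_i,z_i$ to $V(B)$, and let $F_0$ be a spanning forest of $z$. The group $\mathcal Y$ of permutations preserving each part of $\mathcal C$ preserves $t$ and has order at least $2^{-n}Y_i$.

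**Cosets of $\mathcal Y$.** Fix $\pi^{-1}$ on $A$, in at most $2^n$ ways. We first count all $\pi$ for which $\pi x-A$ and $B$ differ on at most $3nD_i$ pairs.

Given such a $\pi$, sample $Q\subseteq V(B)$ at rate $1/(D_iL)$. Let $E$ consist of $Q$ and all vertices joined to $Q$ by a differing pair. With positive probability, $|E|\le20n/L$ and the columns in $Q$ distinguish every two rows of $B$ at distance above $D_{i+1}$. Fix such a $Q$.

Specifying $Q$, $E$ and $\pi^{-1}|_E$ takes $2^{O(n)}$ choices. These data determine, for each remaining vertex of $x$, the row of its label restricted to $Q$. At most $Y_{i+1}$ permutations share the data, so the total count is $2^{O(n)}Y_{i+1}$.

If $\pi$ has at most $nL^2$ differences, every member of $\mathcal Y\pi$ has at most $nL^2+2nD_i\le3nD_i$. Hence the permutations in the lemma occupy at most $2^{O(n)}n^{n/s}$ cosets of $\mathcal Y$.

**Cosets of $W$.** Fix one of these permutations $\pi_0$, and consider another one $\gamma\pi_0$ with $\gamma\in\mathcal Y$. Record three things.

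1. The forest $\gamma^{-1}F_0$. It lies among the $nL^{O(1)}$ pairs where $\pi_0x\ne t$, giving $L^{O(n)}$ choices.
2. The map $\gamma^{-1}$ on components of $z$ with more than $s$ vertices. Their roots give $n^{n/s}$ choices, and following the forest gives $L^{O(1)}$ choices per further vertex.
3. The graph $\gamma^{-1}z$ on the remaining components, giving at most $2^{sn}$ choices.

Permutations with equal records differ by an element of the group $\mathcal Z\le\mathcal Y$ that preserves $z$ and fixes its large components pointwise.

Call a small component *frequent* if it has at least $K$ copies under part-preserving isomorphisms. Such isomorphisms give swaps of $B$ whose links are the edges of $z$. Frequent components are therefore active blocks. The subgroup of $\mathcal Z$ that fixes all other components pointwise lies in $W$, and its index is at most $(Ks)^n$. ∎

#### Step 3: A separating pattern

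Call a pair *free* if it joins $A$ to an active block. Let $\mathcal S$ be the set of labeled copies of $G$ or $H$ that agree with $G$ on all non-free pairs. It contains $G$ and is $W$-invariant.

The *string* of an active block in $x$ lists its adjacencies to $A$, in the coordinates of its base block. Its *type* consists of its class and the orbit of its string under local automorphisms. Fix a representative string for each type $\tau$, and let $c_\tau(x)$ count the blocks of that type.

Members of $\mathcal S$ with the same vector $c$ are related by $W$, and hence are isomorphic. Therefore the signed measure
$$\nu(x)=|\{\pi:\pi G=x\}|-|\{\pi:\pi H=x\}|$$
on $\mathcal S$ has a nonzero image under $c$, and some moment of that image is nonzero. Let $c^j=\prod_\tau c_\tau^{j_\tau}$ be the least monomial, in graded lexicographic order, with
$$\sum_{x\in\mathcal S}\nu(x)\,c(x)^j\ne0.$$

By minimality, replacing $c^j$ by $\prod_\tau(c_\tau)_{j_\tau}$ leaves this sum unchanged. In particular, $c(x)\ge j$ for some $x\in\mathcal S$, and so $\sum_\tau j_\tau\le n$.

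Define $P$ to agree with $G$ on all non-free pairs. In addition, for each $\tau$, prescribe its representative string on $j_\tau$ blocks of its class, using distinct blocks throughout.

For $x\in\mathcal S$ and uniform $\omega\in W$, the probability that $\omega x$ agrees with $P$ is $\prod_\tau(c_\tau(x))_{j_\tau}$ times a positive constant independent of $x$. Since $\nu$ is $W$-invariant, **$P$ separates $G$ and $H$.**

Minimality also implies that, for every set $I$ of types,
$$\prod_{\tau\in I}(j_\tau+1)\le\big|\{c(x)|_I:x\in\mathcal S\}\big|.\tag{3}$$
Indeed, the divisors of $c^j$ supported on $I$ are linearly independent on $\mathcal S$. Otherwise, take a vanishing combination with leading monomial $c^i$, multiply it by $c^{j-i}$, and sum against $\nu$. Only the leading term survives, a contradiction.

To apply (3), we compare members of $\mathcal S$ through the following lemma.

**Lemma B.3.** *Let $\psi:x\to x'$ be an isomorphism between members of $\mathcal S$. Suppose it fixes pointwise a set $A'\subseteq A$ and an active block $g_1$ that has the same string in both graphs. Let $\theta$ swap $g_1$ with a block $g$, where $x(v,a)=x(\theta v,a)$ for all $v\in g$ and $a\in A\setminus A'$. If $\psi(g)\cap A=\emptyset$, then $\psi(g)$ is an active block whose type in $x'$ equals that of $g$ in $x$.*

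*Proof.* The map $\theta$ is an automorphism of $x-A'$, so $\theta'=\psi\theta\psi^{-1}$ is an automorphism of $x'-A'$. Its support $g_1\cup\psi(g)$ avoids $A$. It is therefore a swap of $B$, and $\psi(g)$ is a block in the class of $g_1$.

On $g$, the map $\psi$ agrees with $\theta'\theta\in W$. For $v\in g$ and $a\in A'$ we have $x(v,a)=x'(\psi v,a)$, because $\psi$ fixes $a$. For $a\in A\setminus A'$,
$$x(v,a)=x(\theta v,a)=x'(\theta v,a)=x'(\psi v,a).$$
Thus the two types agree. ∎

#### Step 4: Most prescribed types are easy to locate

**Light types.** For $x\in\mathcal S$, choose an isomorphism to $G$ or $H$. Record its target and its values on $A$ and on the base blocks. By Lemma B.3 with $A'=A$, equal records give equal vectors $c$.

There are at most $2n^{|A|+sn/K}$ records. By (3), only $O(n/L^2)$ types have $j_\tau>0$. The *light* types, those with $j_\tau<32$, therefore account for $O(n/L^2)$ prescribed blocks.

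**Clustering the other types.** Fix a power of two $w\ge32$, and consider the at most $n/w$ types with $w\le j_\tau<2w$. Use Hamming distance between their representative strings, with infinite distance between classes. Put $r=L^3$.

Choose a remaining type as a center. Grow a ball among the remaining types in steps of $2r$, stopping when one more step would at most double its size. Make that ball a *cluster* and set aside the next shell. Continuing in this way produces a *layer* of clusters that covers at least half the types. Its clusters have radius at most $2rL$ and mutual distance above $2r$. Repeating on the types set aside gives at most $L+1$ layers.

A string coordinate is *popular* in a cluster if at least $K$ of its types differ there from the center. Call a type *easy* if either:

- its cluster has fewer than $K$ types, or
- it differs from the center at an unpopular coordinate. In this case we fix one such coordinate as its *witness*.

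Let $I$ be the set of types at this scale that are not easy. We claim that
$$|I|<n/(wL^2).\tag{4}$$

Suppose not. Let $A'$ be the set of anchors occurring in popular coordinates, so $|A'|\le2L^4n/(wK)$. At most $n/(wK)$ clusters meet $I$. Assign each of them a distinct reference block in its class.

Given $x\in\mathcal S$, treat each of these clusters as follows. If $x$ has no block whose type lies in both the cluster and $I$, record "none". Otherwise record one such type. After applying an element of $W$, which does not change $c(x)$, we may assume that every recorded type has its representative string on the corresponding reference block.

Finally, choose an isomorphism from $x$ to $G$ or $H$. Record its target and its values on $A'$ and the reference blocks. The number of records is
$$2^{O(L^5n/(wK))}=2^{o(|I|)}.$$

Let $x,x'$ have the same record, and let $\psi:x\to x'$ be the resulting isomorphism. Within a cluster, the representatives of types in $I$ differ only on $A'$. So Lemma B.3 applies to each block of $x$ with type in $I$, unless it is its cluster's reference block or its image meets $A$. Such a reference block keeps its type, and at most $|A|$ images meet $A$. Arguing in both directions gives
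$$\sum_{\tau\in I}|c_\tau(x)-c_\tau(x')|\le2|A|.$$
Since $2|A|/|I|\le2w/L$, one record allows at most
$$2^{|I|}\binom{2|A|+|I|}{|I|}\le\big(2e(1+2w/L)\big)^{|I|}\le(w/2)^{|I|}$$
vectors $c|_I$. Then (3) gives $w^{|I|}\le2^{o(|I|)}(w/2)^{|I|}$, a contradiction. This proves (4).

Summing over the scales, **all but $O(n/L)$ prescribed blocks have an easy type.**

#### Step 5: Rigidity

Let $F$ consist of $F_0$ and the witness pair of every prescribed block whose type has one. Then $|F|\le2n$.

Fix a graph $x$. By Lemma B.2, the permutations counted in (1) lie in $n^{2n/s}L^{O(n)}$ cosets $W\pi_0$. Within one coset, consider a counted permutation $\omega\pi_0$.

For each active block, specify its local automorphism in $\omega$. This takes at most $(s!)^n$ choices and determines the string that the block presents to $P$. It remains to specify its *role*: either its destination is unprescribed, or the destination has a given prescribed type. Local automorphisms and roles together determine $\omega$ up to an automorphism of $P$.

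Specifying the unprescribed roles takes at most $2^n$ choices. At most $nL^2/r=n/L$ other blocks have more than $r$ mismatches in their strings, and $O(n/L)$ receive a type that is not easy. Listing these blocks and their roles takes $2^nn^{O(n/L)}=2^{O(n)}$ choices.

For each remaining block, specify the scale and the layer, in $O(L^2)$ ways. Its cluster is then determined, since only one cluster in that layer contains a string within distance $r$ of its own.

- If the cluster has fewer than $K$ types, there are fewer than $K$ roles.
- Otherwise its type has a witness. Since $F$ is enforced, the witness is among the at most $2rL+r$ coordinates where the block's string differs from the center. Each witness belongs to fewer than $K$ types of the cluster.

Thus each coset contributes at most $L^{O(n)}\mathrm{aut}(P)$ permutations. This proves (1) with $M=n^{2n/s}L^{O(n)}\le n^{\varepsilon n}$. ∎

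### B.3 Proof for Theorem 4.2

**Theorem (Restatement of Theorem 4.2).** *For $\varepsilon$ sufficiently small in terms of $\mu$ and $\gamma$, an $n^{\varepsilon n}$-rigid separating pattern yields an invariant statistic with mean gap at least 1 and second moments at most $n^{(1+\gamma)n}$.*

*Proof.* Write $M=n^{\varepsilon n}$, $\alpha=\mathrm{aut}(P)$ and $\mathrm{mis}=\mathrm{mis}_P$. Let $\mathcal X$ be the set of labeled copies of $G$ and $H$.

**The filter.** Obtain $y'$ from $y$ by flipping each coordinate with probability $1/4$. Put $R=\lceil CnL\rceil$ for a large constant $C=C(\mu)$. Accept $y'$ if some $x'\in\mathcal X$ that agrees with $P$ satisfies
$$\langle y',x'\rangle\ge\max_{x''\in\mathcal X}\langle y',x''\rangle-\mu R/2.$$
Let $a(x)$ be the acceptance probability when the underlying graph is $x$.

If $x$ and $x'$ differ on $d$ pairs, then $\langle y',x-x'\rangle$ has mean $\mu d$. By Hoeffding's inequality, it falls $\lambda$ below its mean with probability at most $e^{-\lambda^2/(8d)}$. A union bound over $\mathcal X$ shows that, for $x\in\mathcal X$,
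$$\mathrm{mis}(x)=\emptyset\ \Rightarrow\ a(x)\ge1-n^{-10n},\qquad |\mathrm{mis}(x)|>R\ \Rightarrow\ a(x)\le n^{-10n}.\tag{5}$$

**The polynomial.** We use the small-error approximation of OR, obtained by symmetrizing the search algorithm of Buhrman et al. (1999). For $2^{-R}\le\delta\le1/3$, there is a real polynomial $q$ of degree $k=O(\sqrt{R\log(1/\delta)})$ with $q(0)=1$ and $|q(i)|\le\delta$ for $i=1,\dots,R$.

Take $\delta=1/(8M)$. Then $k=O(\sqrt\varepsilon\,nL)$, and $m:=k+2n\le R$ for small $\varepsilon$. Finite differences give $q(z)=\sum_{i\le k}q_i\binom zi$ with $|q_i|\le2^i$. Put $J=\sum_{i\le k}\binom{2R}i$. Each of $M$, $J$ and $e^{O(m)}$ is at most $n^{\eta n}$, where $\eta\to0$ as $\varepsilon\to0$.

Call $x$ *close* if $|\mathrm{mis}(x)|\le R$ and $\mathrm{mis}(x)\cap F=\emptyset$. Let $\mathcal M$ be the family of sets of size at most $k$ that are contained in $\mathrm{mis}(x)$ for some close $x\in\mathcal X$. Rigidity gives $|\mathcal M|\le2M\alpha J\le n^{2n}$. Define
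$$f(x)=a(x)\,\mathbf 1[\mathrm{mis}(x)\cap F=\emptyset]\sum_{S\in\mathcal M}q_{|S|}\mathbf 1[S\subseteq\mathrm{mis}(x)].$$

For close $x\in\mathcal X$, this equals $a(x)\,q(|\mathrm{mis}(x)|)$. For all other $x\in\mathcal X$, (5) gives $|f(x)|\le n^{-7n}$. Hence, for $x\in\{G,H\}$,
$$\Big|\sum_\pi f(\pi x)-\mathrm{emb}(P,x)\Big|\le M\alpha\delta+o(1)=\alpha/8+o(1).$$
The two embedding counts differ by at least $\alpha$, so the two sums differ by at least $\alpha/2$.

**An unbiased estimator.** For $S\in\mathcal M$, put $Q=F\cup S$. Let $\sigma\in\{\pm1\}^Q$ agree with $P$ on $F$ and disagree with it on $S$.

Let $h_S(y)$ be the acceptance probability, given $y$, after the coordinates in $Q$ are replaced by a fresh noisy copy of $\sigma$. It does not depend on $y|_Q$. Put
$$\phi_S(y)=h_S(y)\prod_{e\in Q}\frac{1+\sigma_ey_e/\mu}{2},\qquad \Phi(y)=\sum_\pi\sum_{S\in\mathcal M}q_{|S|}\phi_S(\pi y).$$
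Independence gives $\mathbb E_x\phi_S=\mathbf 1[x|_Q=\sigma]\,a(x)$. Thus $\Phi$ is invariant and $\mathbb E_x\Phi=\sum_\pi f(\pi x)$.

**The second moment.** Fix $x\in\{G,H\}$ and use the orthonormal basis generated by $\chi_e=(y_e-\mu x_e)/\sqrt{1-\mu^2}$. Define
$$\|h\|_*^2=\sum_T2^{|T|}\,\widehat h(T)^2.$$

The corresponding characters of $y'$ satisfy $\mathbb E[\chi'_e\mid y]=\lambda\chi_e$ with $0\le\lambda\le1/2$. The function $h_S(\pi y)$ is the conditional expectation of a $[0,1]$-valued function $u$ of $y'$. Therefore
$$\|h_S(\pi\,\cdot)\|_*^2\le\mathbb Eu^2\le\mathbb E_xh_S(\pi y)\le\min\{1,\ 3^ma(\pi x)\}.\tag{6}$$
The last step holds because changing one underlying coordinate changes the law of $y'$ by a factor of at most 3.

Each factor in the product defining $\phi_S(\pi y)$ is the indicator that $\pi x$ agrees with $\sigma$ at that pair, plus a character with coefficient at most $1/\mu$ in absolute value. Expanding gives
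$$\Phi=\sum_{|\beta|\le m}\chi_\beta\,H_\beta.$$
Here $H_\beta$ is a combination of the functions $h_S(\pi y)$, with coefficients at most $(2/\mu)^m$ in absolute value. A pair $(\pi,S)$ contributes only if $\pi\beta\subseteq Q$ and $\pi\beta$ contains every pair on which $\pi x$ violates $\sigma$.

In particular, $H_\beta$ does not depend on the coordinates in $\beta$. By Cauchy–Schwarz,
$$\mathbb E_x\Phi^2=\sum_T\Big(\sum_{\beta\subseteq T}\widehat{H_\beta}(T\setminus\beta)\Big)^2\le2^m\sum_\beta\|H_\beta\|_*^2.\tag{7}$$

Each $(\pi,S)$ contributes to at most $2^m$ sets $\beta$, so (6) gives
$$\sum_\beta\|H_\beta\|_*\le n!\,M\alpha J\,e^{O(m)}.\tag{8}$$

Now fix $\beta$. By (5) and (6), the at most $n^{3n}$ functions with $|\mathrm{mis}(\pi x)|>R$ have total norm at most 1.

For any other contributing pair, flip $x$ on the violated pairs to obtain $\tilde x$. These pairs form a subset of $\beta$, so there are at most $2^m$ possibilities for $\tilde x$. The graph $\pi\tilde x$ agrees with $P$ on $F$, has at most $2R\le nL^2$ mismatches, and satisfies $S\subseteq\mathrm{mis}(\pi\tilde x)$. Rigidity leaves at most $M\alpha$ choices of $\pi$, and then there are at most $J$ choices of $S$. Hence
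$$\max_\beta\|H_\beta\|_*\le M\alpha J\,e^{O(m)}.\tag{9}$$

Combining (7)–(9) gives
$$\mathbb E_x\Phi^2\le\alpha^2\,n!\,M^2J^2e^{O(m)}.$$
For sufficiently small $\varepsilon$, the statistic $\Psi=2\Phi/\alpha$ has both required properties. ∎
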